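# On the sampling rate required for functional observability of continuous-time linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-based functional observability asks whether a linear function of the state can be reconstructed from finitely many irregularly timed measurements. In continuous time, the known guarantees for arbitrarily placed samples require the Nyquist rate of all observable modes or, for specially structured systems, that of the modes in the function of interest. We replace both by a rate $\delta^*/2\pi$ that is never larger and can be zero even for oscillatory systems. For every functionally observable system and every $\varepsilon>0$, any $T\delta^*/2\pi+O(T^\varepsilon)$ samples in a window of length $T$ suffice. If the oscillation frequencies are linearly independent over the rationals, this rate is optimal; if the dynamics are also diagonalizable, it can be read off from the eigenvectors. For dependent frequencies the rate can be conservative, and we give an integral formula for the worst-case number of samples up to $o(T)$.

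## I. Introduction

Monitoring and control tasks often depend on only a few linear combinations of the state. Functional observability [2] describes when these are determined by the output. If the output is measured at irregular times that the designer cannot choose, one also needs to know how many measurements are enough, wherever they fall.

For the full state, this question was studied in [3], [4]. The guarantee obtained there consists of a constant plus the window length multiplied by the Nyquist rate of the fastest mode. Real spectra, for which the second term vanishes, are treated in [5]. The recent work [6] concerns designed sampling times for scalar outputs under noise.

Krauss, Lopez and Müller [1] characterized sample-based functional observability by a rank condition. They showed that it holds for every sampling scheme that resolves all observable modes [1, Thm. 3]. Under structural hypotheses which let a combination of the outputs isolate the modes of the target function, resolving those modes is enough [1, Lem. 2, Thm. 4]. These results leave open which sampling rate is actually needed.

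We address this question in continuous time. With several outputs, a trajectory is missed by a sample only if all output components vanish simultaneously. Section III shows that, up to $O(T^\varepsilon)$ exceptions, such zeros come from a common factor of the components. The relevant quantity is therefore the largest bandwidth $\delta^*$ of a common factor, taken over the trajectories on which the target function is not identically zero.

Let $N(T)$ be the largest number of samples in a window of length $T$ that can fail to determine the target function. Our main result (Section IV) is

$$\frac{T\delta^*}{2\pi}\ \le\ N(T)\ \le\ \frac{T\delta^*}{2\pi}+c_\varepsilon T^{\varepsilon},\qquad T\ge1. \tag{1}$$

The upper bound holds for every functionally observable system. The lower bound assumes rationally independent oscillation frequencies, which covers almost every state matrix, with arbitrary sensors and target function. The constant $c_\varepsilon$ is not explicit, so we also prove a bound with explicit constants for every rate above $\delta^*/2\pi$. The gain over [1] concerns long windows and systems with several outputs. Section V illustrates it on a vibrating structure.

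## II. Preliminaries and Setup

Since the response to a known input can be subtracted, we consider

$$\dot x=Ax,\qquad y=Cx,\qquad z=Fx,$$

with $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{q\times n}$ and a real matrix $F\neq0$. We write $y_x(t)=Ce^{At}x$ and denote the unobservable subspace of $(A,F)$ by $\mathcal U$.

Throughout, $(A,C,F)$ is functionally observable, i.e., $y_x\not\equiv0$ for $x\notin\mathcal U$. We may then factor out the unobservable subspace of $(A,C)$. Hence we assume that $(A,C)$ is observable, and all hypotheses on $A$ concern only its observable part.

By [1, Thm. 2], the triple is sample-based functionally observable for $t_1<\dots<t_k$ if and only if

$$y_x(t_1)=\dots=y_x(t_k)=0\quad\Longrightarrow\quad x\in\mathcal U. \tag{2}$$

**Definition 1 (Critical sampling rate).** For $T>0$ let

$$N(T)=\max_{x\notin\mathcal U}\#\{t\in[0,T]:y_x(t)=0\},\qquad \varrho=\lim_{T\to\infty}\frac{N(T)}{T}.$$

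As $\mathcal U$ is invariant under the flow, the position of the window is irrelevant. Thus (2) holds for all choices of $k$ samples in a window of length $T$ exactly when $k>N(T)$. Moreover, $N$ is nondecreasing and subadditive. By Fekete's lemma the limit exists and

$$N(T)\ge\varrho T\quad\text{for all }T>0. \tag{3}$$

An exponential polynomial $f=\sum_\gamma p_\gamma(t)e^{\gamma t}$, with nonzero polynomials $p_\gamma$, has *order* $\sum_\gamma(1+\deg p_\gamma)$ and *frequencies* $\operatorname{Im}\gamma$. Its *bandwidth* $\delta(f)$ is the difference between its largest and smallest frequency.

**Lemma 1.** Let $f\ne0$ have order at most $d$. In an interval of length $T$, it has at most $d-1+T\delta(f)/2\pi$ zeros if it is real-valued, and at most $2d-1+T\delta(f)/2\pi$ zeros in general.

*Proof.* The real case is the bound of [4], recalled in [1, Sec. II]. In general, multiply $f$ by some $e^{-i\omega t}$ to center its frequencies at zero. Then apply the real case to the real or the imaginary part, whichever is nonzero. ∎

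Let $\delta_{\rm ob}$ and $\delta_F$ be the largest differences between imaginary parts of observable eigenvalues of $(A,C)$ and $(A,F)$, respectively. Together with Lemma 1, [1, Thm. 3] gives $\varrho\le\delta_{\rm ob}/2\pi$. The relaxed results [1, Lem. 2, Thm. 4] give $\varrho\le\delta_F/2\pi$ under hypotheses which imply that

$$(A,\alpha C)\text{ has unobservable subspace }\mathcal U\text{ for some matrix }\alpha. \tag{4}$$

If the spectrum is real, then $N(T)\le n-1$. We therefore assume that $A$ has a nonreal eigenvalue.

Following Ritt [7], we treat exponential polynomials as Laurent polynomials. Let $\Gamma\subset\mathbb C$ be the additive group generated by $1$ and the numbers $\operatorname{Re}\lambda$ and $i\operatorname{Im}\lambda$, where $\lambda$ runs through the eigenvalues. Fix a basis $\sigma_1,\dots,\sigma_a,i\omega_1,\dots,i\omega_b$ of $\Gamma$ with $\sigma_j,\omega_j>0$. Then $a,b\ge1$. Put $s=1+a+b$ and $\Omega=\max_j\omega_j$. The $s$ functions

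$$t,\quad e^{\sigma_1t},\dots,e^{\sigma_at},\quad e^{i\omega_1t},\dots,e^{i\omega_bt} \tag{5}$$

are algebraically independent. Hence the ring $\mathcal R$ of complex exponential polynomials with exponents in $\Gamma$ is a unique factorization domain, with units $ce^{\gamma t}$, $c\neq0$. Comparing extreme frequencies gives

$$\delta(fg)=\delta(f)+\delta(g). \tag{6}$$

We denote by $\mathcal R_0$ the subring with real exponents. Finally, we fix a unit $w_0$ and an integer $\Delta\ge1$ such that all entries of $w_0(t)e^{At}$ are polynomials of total degree at most $\Delta$ in the functions (5).

## III. Common zeros of coprime signals

Shapiro conjectured that two exponential sums without a common factor have only finitely many common zeros [8]. A special case was proved in [9], and the conjecture follows from Schanuel's conjecture [10]. For a fixed pair, Nevanlinna theory gives sublinear counts [11]. Here we need a bound that is uniform in the coefficients, because the worst initial state depends on $T$.

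**Theorem 1.** Let $f_1,f_2$ be nonzero coprime polynomials of degree at most $\Delta$ in the functions (5), and let $Z(T)$ be the number of their common zeros in $[0,T]$.

(a) For every integer $L\ge1$,

$$Z(T)\le 2M_L+1+\frac{\Delta s\Omega}{L}\cdot\frac{T}{2\pi},\qquad M_L=\Delta^2\binom{\Delta sL+s-2}{s-2}.$$

(b) For every $\varepsilon>0$ there is a constant $c$, independent of $f_1,f_2$, such that $Z(T)\le cT^\varepsilon$ for all $T\ge1$.

*Proof of (a).* We construct a signal of small bandwidth that vanishes at all common zeros. We may assume that $f_1,f_2$ have positive degrees $d_1,d_2$. Let $P_K$ be the space of polynomials of degree at most $K$, let $p(K)=\binom{K+s}{s}$ be its dimension, and take $K=\Delta sL$.

By coprimality, the map $(h_1,h_2)\mapsto h_1f_1+h_2f_2$ from $P_{K-d_1}\times P_{K-d_2}$ to $P_K$ has kernel $\{(hf_2,-hf_1):h\in P_{K-d_1-d_2}\}$. Its image $I$ therefore has codimension

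$$p(K)-p(K-d_1)-p(K-d_2)+p(K-d_1-d_2)\le d_1d_2\binom{K+s-2}{s-2}\le M_L.$$

Furthermore,

$$\frac{p(K)}{M_L}=\frac{(K+s)(K+s-1)}{\Delta^2s(s-1)}>L^2.$$

The monomials of $P_K$ have frequencies in $[0,K\Omega]$. Divide this interval into $L^2$ equal parts. One part contains the frequencies of more than $M_L$ monomials. Select $M_L+1$ of these, in order of increasing power of $t$. The selection is closed under lowering that power, so its linear combinations have order at most $M_L+1$. Their bandwidth is at most $\Delta s\Omega/L$.

By the codimension bound, some nonzero combination lies in $I$. It vanishes at all common zeros, and Lemma 1 gives the claim. ∎

Part (a) alone suffices for all our results on $\varrho$. For part (b) we follow the strategy of Pila and Zannier [12], which combines point counting with functional transcendence. We use four published results. "Definable" refers to $\mathbb R_{\rm an,exp}$, the real field with the exponential function and all restricted analytic functions.

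1. **Cell decomposition [13].** This structure is o-minimal and admits analytic cell decomposition. In particular, a definable set carrying a definable function splits into finitely many connected analytic cells on which the function is analytic. In a definable family, the number of cells is bounded.
2. **Point counting** ([14], in the form [15, Thm. 3.6]). A *block* is a connected definable $C^1$ manifold, possibly a point, contained in a semialgebraic set of the same dimension. For a definable family of sets $Y$ and $\varepsilon>0$, the rational points of $Y$ of height at most $H$ are covered by $O(H^\varepsilon)$ blocks contained in $Y$. The constant is uniform in $Y$, and the blocks come from finitely many definable families.
3. **Ax's theorem [16, Thm. 3].** Let $\zeta_1,\dots,\zeta_r$ be complex-valued analytic functions on a connected analytic manifold. If no nontrivial rational combination of them is constant, then the transcendence degree of $\mathbb C(\zeta,e^\zeta)$ over $\mathbb C$ is at least $r$ plus the rank of the Jacobian of $\zeta$.
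4. **Schmidt's theorem [17].** Consider a nonzero sequence $\sum_jp_j(\ell)\beta_j^\ell$, $\ell\in\mathbb Z$, with polynomials $p_j$ and nonzero $\beta_j$. If no quotient $\beta_j/\beta_l$, $j\neq l$, is a root of unity, then its number of zeros is bounded in terms of $\sum_j(1+\deg p_j)$ alone.

*Proof of (b).* All implied constants are independent of $f_1,f_2$.

*Step 1: Covering by blocks.* Let $W$ be the set of $(m,t)\in\mathbb R^b\times\mathbb R$ such that

$$\theta:=\omega t-2\pi m\in[0,2\pi)^b,\qquad f_1(t,e^{\sigma t},e^{i\theta})=f_2(t,e^{\sigma t},e^{i\theta})=0.$$

These sets form a definable family, parametrized by the coefficients of $f_1\ne0$ and $f_2$. For fixed $m$, the variable $t$ lies in a bounded interval and is a zero of a nonzero exponential polynomial, so it takes finitely many values. By cell decomposition, $W$ is a union of boundedly many graphs of continuous functions $t(m)$ over cells $Y$, all in definable families.

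Each common zero in $[0,T]$ equals $t(m)$ for an integer point $m$ of height $O(T)$ in one of these cells. Point counting covers these integer points by $O(T^\varepsilon)$ blocks. A block of dimension zero accounts for at most one zero.

Split each block $B$ of dimension $w\ge1$ into boundedly many analytic cells on which $t(m)$ is analytic. Since $B$ is a manifold, the union of its $w$-dimensional cells is dense in it.

*Step 2: Each cell yields a point or a progression.* Consider a $w$-dimensional cell $B'\subset B$, and on it the $s-1$ functions $\zeta=(\sigma t,i\theta)$. Because $a\ge1$, the vector $\zeta$ is an injective linear function of $(t,m)$. Its Jacobian therefore has rank $w$.

The point $(t,e^\zeta)$ lies on the variety $f_1=f_2=0$, which has dimension at most $s-2$. The coordinates of $m$ have transcendence degree at most $w$, since $B$ is a block. Hence

$$\operatorname{trdeg}\mathbb C(\zeta,e^\zeta)\le\operatorname{trdeg}\mathbb C(t,e^\zeta,m)\le s-2+w.$$

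By Ax's theorem, a nontrivial rational combination of the entries of $\zeta$ is constant. Taking real and imaginary parts, either $t$ is constant on $B'$, or $\kappa\cdot\theta$ is constant for a primitive vector $\kappa\in\mathbb Z^b$. By continuity, the same holds on the closure of $B'$ in $B$.

In the second case, the integer points $m$ of that closure give times in a single progression $t_0+(2\pi/\nu)\mathbb Z$, where $\nu=\kappa\cdot\omega\ne0$. Thus the common zeros in $[0,T]$ are covered by $O(T^\varepsilon)$ points and progressions of this kind.

*Step 3: Each progression contains boundedly many common zeros.* As $\kappa$ is primitive, $\Gamma=\mathbb Z\,i\nu\oplus\Gamma'$ for some subgroup $\Gamma'$. The nonunit $e^{i\nu t}-e^{i\nu t_0}$ fails to divide one of $f_1,f_2$ in $\mathcal R$. In that function, replace $e^{i\nu t}$ by the constant $e^{i\nu t_0}$. This leaves its values on the progression unchanged. The result is a nonzero exponential polynomial with exponents in $\Gamma'$ and order at most $\binom{\Delta+s}{s}$.

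For $\gamma\in\Gamma'\setminus\{0\}$, the number $e^{2\pi\gamma/\nu}$ is not a root of unity, because $\gamma\notin\mathbb Q\,i\nu$. Schmidt's theorem now bounds the number of zeros on the progression, independently of $t_0$ and $\nu$. ∎

## IV. Sample-based functional observability

### A. Sampling strategies for arbitrary systems

Theorem 1 suggests measuring only the bandwidth that all outputs share.

**Definition 2 (Functional bandwidth).** For $x\notin\mathcal U$, let $g_x$ be a greatest common divisor in $\mathcal R$ of the components of $y_x$. We set

$$\delta^*=\max_{x\notin\mathcal U}\delta(g_x).$$

Units do not affect the bandwidth. We may take $g_x$ to be the polynomial greatest common divisor of the components of $w_0y_x$. It has degree at most $\Delta$, so the maximum is over finitely many values.

**Theorem 2.** Let $(A,C,F)$ be functionally observable. For every $\varepsilon>0$ there is a constant $c_\varepsilon$, depending only on $A$ and $\varepsilon$, such that any

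$$k>\frac{T\delta^*}{2\pi}+c_\varepsilon T^\varepsilon$$

samples in a window of length $T\ge1$ guarantee sample-based functional observability. The same conclusion holds if, for some integer $L\ge1$,

$$k>2\binom{\Delta+s}{s}+2M_L+\frac{T}{2\pi}\Big(\delta^*+\frac{\Delta s\Omega}{L}\Big).$$

In particular, $\varrho\le\delta^*/2\pi$.

*Proof.* Let $x\notin\mathcal U$ and write $w_0y_x=g_xh$. Here $g_x$ and the components of $h$ are polynomials of degree at most $\Delta$, and these components have no common factor. A zero of $y_x$ is a zero of $g_x$ or of $h$. By Lemma 1, $g_x$ has at most $2\binom{\Delta+s}{s}-1+T\delta^*/2\pi$ zeros in $[0,T]$.

Let $f_1$ be a nonzero component of $h$. For each irreducible factor of $f_1$, the linear combinations of components of $h$ that it divides form a proper subspace. Hence some nonzero combination $f_2$ is coprime to $f_1$. Theorem 1 bounds the number of zeros of $h$ uniformly in $x$. Adding the two counts bounds $N(T)$ as claimed. ∎

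**Remark 1.** By (6), $\delta^*\le\delta_{\rm ob}$. If (4) holds and $x\notin\mathcal U$, then $g_x$ divides a nonzero component of $\alpha y_x$, whose exponents are observable eigenvalues of $(A,F)$. In that case $\delta^*\le\delta_F$. Theorem 2 therefore implies both rates obtained from [1], with no restriction on eigenvalue multiplicities. For a single output, $g_x=y_x$ and $\delta^*=\delta_{\rm ob}$.

### B. Optimality of the rate

We now show that the rate cannot be lowered under the following condition. It restricts neither the real parts of the eigenvalues nor the Jordan structure, and it holds for almost every $A$.

**Assumption 1.** The imaginary parts of the distinct eigenvalues of $A$ in the open upper half-plane are linearly independent over $\mathbb Q$.

Under this assumption we take these imaginary parts as $\omega_1,\dots,\omega_b$. Only two kinds of oscillating common factor can then occur.

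**Lemma 2.** Let Assumption 1 hold, let $x\notin\mathcal U$, and suppose $\nu:=\delta(g_x)>0$. After multiplying $g_x$ by a unit, one of the following holds:

- (I) $y_x=g_xh$ with $h\in\mathcal R_0^q$;
- (II) $g_x=\bar p+pe^{i\nu t}=2e^{i\nu t/2}\operatorname{Re}(pe^{i\nu t/2})$ with $p\in\mathcal R_0\setminus\{0\}$.

*Proof.* Regard $\mathcal R$ as the ring of Laurent polynomials in $e^{i\omega_1t},\dots,e^{i\omega_bt}$ over $\mathcal R_0$, with supports in $\mathbb Z^b$. Each component of $y_x$ is supported in $S=\{0,\pm e_1,\dots,\pm e_b\}$, where the $e_j$ are the unit vectors. The convex hull of $S$ contains no other integer point.

Write $y_x=g_xh$. The Newton polytope of a product is the Minkowski sum of the Newton polytopes of its factors. Hence $v+w\in S$ whenever $v$ is in the support of $g_x$ and $w$ is in the support of a component of $h$. If only one such $w$ exists, we obtain (I).

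Otherwise fix two such points $w\ne w'$, and let $v\ne v'$ be in the support of $g_x$. Then

$$(v+w)+(v'+w')=(v+w')+(v'+w)$$

gives two different representations of one vector as an unordered sum of two elements of $S$. Only the zero vector has more than one such representation. Thus $v+v'=-(w+w')$ for all pairs $v\ne v'$, so the support of $g_x$ has exactly two points. Up to a unit, $g_x=p_0+p_1e^{i\nu t}$ with nonzero $p_0,p_1\in\mathcal R_0$.

Since $y_x$ is real, $\bar g_x$ is also a greatest common divisor, so $\bar g_x=ce^{\gamma t}g_x$. Comparing moduli and frequencies gives $|c|=1$ and $\gamma=-i\nu$. Hence $c^{1/2}e^{-i\nu t/2}g_x$ is real, and $c^{1/2}g_x$ has the form (II). ∎

**Theorem 3.** Let $(A,C,F)$ be functionally observable and let Assumption 1 hold. Then $\varrho=\delta^*/2\pi$, and both inequalities in (1) hold.

*Proof.* By Theorem 2 and (3), it suffices to show $\varrho\ge\nu/2\pi$ whenever $x\notin\mathcal U$ and $\nu=\delta(g_x)>0$.

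We use the following observation. If $p\in\mathcal R_0\setminus\{0\}$, then $\operatorname{Re}(pe^{i\nu t/2})$ strictly alternates in sign along a progression $t_0+2\pi\ell/\nu$, $\ell=0,1,\dots$, where $t_0$ can be taken arbitrarily large. Indeed, $\operatorname{Re}p$ or $\operatorname{Im}p$ is nonzero, and by Lemma 1 it eventually has constant sign. Evaluate at the zeros of $\sin(\nu t/2)$ or of $\cos(\nu t/2)$, respectively.

In case (II), $y_x$ therefore vanishes between any two consecutive points of this progression, which proves the claim.

In case (I), $y_x$ and $g_x$ have the same frequencies. The largest is $\nu/2=\omega_j$ for some $j$. Let $x'$ be the spectral projection of $x$ onto the pair of eigenvalues with imaginary parts $\pm\omega_j$, and let $g'$ be the part of $g_x$ with these frequencies. For real $\eta$,

$$y_{x'+\eta x}=(g'+\eta g_x)h.$$

Since $x\notin\mathcal U$, we have $x'+\eta x\notin\mathcal U$ for all but at most one $\eta$. Choose a component $h_l\neq0$. Beyond its finitely many real zeros, $y_{x'+\eta x}$ vanishes whenever its $l$-th component does.

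For $\eta=0$, that component has the form $\operatorname{Re}(pe^{i\nu t/2})$ with $p\ne0$, so the observation applies. For any fixed $k$, the sign alternation at the first $k+1$ points persists for small $\eta$. Hence $N(2\pi k/\nu)\ge k$ for every $k$, and $\varrho\ge\nu/2\pi$. ∎

### C. Computing the rate from the eigenvectors

For diagonalizable dynamics, no factorization is needed. Eigenvectors below are complex.

**Theorem 4.** Let $(A,C,F)$ be functionally observable, let Assumption 1 hold, and let $A$ be diagonalizable. Then $\delta^*=2\pi\varrho$ is the largest $\nu>0$ with one of the following properties, and it is zero if there is no such $\nu$.

- (i) There are eigenvectors $v,w$, possibly equal, such that the eigenvalue of $v$ has imaginary part $\nu/2$, $Cv=Cw\in\mathbb R^q$, and $Fw\ne0$.
- (ii) There are eigenvectors $v_1,\dots,v_r$, not all in $\ker F$, such that $C(v_1+\dots+v_r)=0$ and their eigenvalues are distinct and differ by integer multiples of $i\nu$.

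*Proof.* We first show that either property implies $\nu\le2\pi\varrho$.

Under (i), choose $w'\in\{\operatorname{Re}w,\operatorname{Im}w\}$ with $Fw'\ne0$. For small $\eta\ne0$, the state $\operatorname{Re}v+\eta w'$ lies outside $\mathcal U$. Its output is $(e^{\mu t}\cos(\nu t/2)+\eta\psi(t))Cv$, with a real number $\mu$ and a real continuous function $\psi$. As in the previous proof, $N(2\pi k/\nu)\ge k$ for all $k$.

Under (ii), the output of $v_1+\dots+v_r$ vanishes on $(2\pi/\nu)\mathbb Z$, and the real or imaginary part of this vector lies outside $\mathcal U$.

Conversely, let $x\notin\mathcal U$ and $\nu=\delta(g_x)>0$. Decompose $x=\sum_\lambda x_\lambda$ into eigenspace components, so that $Fx_\lambda\neq0$ for some $\lambda$. The coefficient of the highest frequency in $y_x$ is a unit of $\mathcal R_0$ times a nonzero constant vector.

In case (I) of Lemma 2, it follows that $h$ is a unit times a constant vector. Thus all $Cx_\lambda$ lie on one complex line, which is spanned by a real vector because $y_x$ is real. By observability, $Cx_\lambda\ne0$ whenever $x_\lambda\neq0$. Rescaling the component of frequency $\nu/2$ and a component outside $\ker F$ gives (i).

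In case (II), $p$ divides the highest-frequency coefficient and is therefore a unit. Hence $g_x$, and with it $y_x$, vanishes on a progression $t_0+(2\pi/\nu)\mathbb Z$. Distinct geometric sequences are linearly independent, so the vectors $e^{\lambda t_0}Cx_\lambda$ sum to zero within each class of eigenvalues modulo $i\nu\mathbb Z$. A class containing a component outside $\ker F$ gives (ii). ∎

Property (ii) is the functional form of classical pathological sampling [18]. It holds exactly when sampling with period $2\pi/\nu$ fails however long it is continued. Property (i) describes a different effect: a mode can mask the target if it acts along the same real direction of the output space.

**Remark 2.** Suppose in addition that the eigenvalues are simple and that only conjugate eigenvalues share a real part, as is true for almost every $A$. Then (ii) can involve only a conjugate pair, with $Cv$ parallel to $C\bar v$ and $Fv\neq0$. Such a pair satisfies (i) with a value of $\nu$ that is at least as large. Hence the relaxed bound $\varrho\le\delta_F/2\pi$ of [1] holds *if and only if* no mode of frequency above $\delta_F/2$ shares a real output direction with a mode seen by $F$. Condition (4) is not needed.

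### D. Rationally dependent frequencies

Assumption 1 cannot be omitted from Theorem 3. Consider the five-dimensional real system with complex coordinates $x_{-j}=\bar x_j$ and

$$\dot x_j=ijx_j\quad(|j|\le2),\qquad y_j=2x_{j-1}-5x_j+2x_{j+1}\quad(|j|\le1),\qquad F=I.$$

The initial state $x_j=1$ gives $y_j=e^{ijt}(4\cos t-5)$, so $\delta^*\ge2$. On the other hand, $y(t)=0$ means that $(x_j(t))_j$ is a combination of the sequences $2^j$ and $2^{-j}$. Suppose this holds at two times $t,t'$ with $u=e^{i(t'-t)}\ne1$. The geometric sequences with ratios $2,\ 1/2,\ 2u,\ u/2$ are linearly independent, which forces $x=0$. Hence $\varrho\le1/2\pi<\delta^*/2\pi$.

Such cases are covered by phase averaging, as in Kac's formula for scalar trigonometric sums [19]. Let $y_x(t,\theta)$ arise from $y_x(t)$ by replacing each $e^{i\omega_jt}$ with $e^{i\theta_j}$, where $\theta\in\mathbb T^b=(\mathbb R/2\pi\mathbb Z)^b$. Let $\Sigma_x(t)$ be the $(b-1)$-dimensional part of $\{\theta:y_x(t,\theta)=0\}$, with unit normal $\mathbf n$, and put

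$$\phi_x(t)=(2\pi)^{-b}\int_{\Sigma_x(t)}|\mathbf n\cdot\omega|\,d\mathcal H^{b-1}.$$

Here $\mathcal H^{j}$ denotes $j$-dimensional Hausdorff measure. We disregard the finitely many $t$ with $y_x(t,\cdot)\equiv0$.

**Theorem 5.** For every functionally observable triple,

$$N(T)=\sup_{x\notin\mathcal U}\int_0^T\phi_x(t)\,dt+o(T).$$

If $A$ is diagonalizable with spectrum on the imaginary axis, then $\phi_x$ is constant in $t$ and $\varrho=\sup_{x\notin\mathcal U}\phi_x$.

*Proof.* All estimates are uniform in $x\notin\mathcal U$. Let $J(\theta)$ count the zeros of $t\mapsto y_x(t,\theta+\omega t)$ in $[0,T]$, and let

$$\chi(r,\theta)=\#\{\tau\in[0,1):y_x(r+\tau,\theta+\omega\tau)=0\}.$$

The function $\chi$ is bounded by Lemma 1, and it is definable with $x$ as a parameter. Moreover,

$$J(\theta)=\int_0^T\chi(r,\theta+\omega r)\,dr+O(1). \tag{7}$$

Divide $[0,T]\times[0,2\pi]^b$ into a grid of $K^{b+1}$ equal boxes. After rescaling $r$ by $T$, the boundaries of the level sets of $\chi$ form a bounded definable family of sets of dimension at most $b$. Such sets meet $O(K^b)$ boxes, uniformly in the family [20, Ch. 5]. On every other box, $\chi$ is constant.

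For fixed $K$, the Kronecker–Weyl theorem shows that the curve $(r,\omega r)$ spends time $(1+o(1))T/K^{b+1}$ in each box. Compare (7) at $\theta=0$ with its average over $\theta$, and let first $T$ and then $K$ tend to infinity. This gives

$$J(0)=(2\pi)^{-b}\int_{\mathbb T^b}J(\theta)\,d\theta+o(T).$$

Let $\Sigma$ be the $b$-dimensional part of the zero set of $y_x(t,\theta)$ in $[0,T]\times\mathbb T^b$, with unit normal $(\mathbf n_t,\mathbf n_\theta)$. The area formula for the map $(t,\theta)\mapsto\theta-\omega t$ gives

$$\int_{\mathbb T^b}J(\theta)\,d\theta=\int_\Sigma|\mathbf n_t+\mathbf n_\theta\cdot\omega|\,d\mathcal H^b.$$

For almost every $\theta$, the function $y_x(\cdot,\theta)$ is nonzero and has real exponents, so it has at most $n-1$ zeros. The area formula for $(t,\theta)\mapsto\theta$ therefore gives $\int_\Sigma|\mathbf n_t|\,d\mathcal H^b=O(1)$. Finally, the coarea formula gives

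$$\int_\Sigma|\mathbf n_\theta\cdot\omega|\,d\mathcal H^b=(2\pi)^b\int_0^T\phi_x\,dt.$$

Thus $J(0)=\int_0^T\phi_x\,dt+o(T)$, and we take the supremum over $x$. Under the last hypothesis of the theorem, $y_x(t,\theta)$ does not depend on $t$. ∎

## V. Application to a vibrating structure

Whenever (2) holds, noise-free samples determine $z$ by least squares. Let $O_{\rm s}$ stack the matrices $Ce^{At_i}$ and let $Y$ stack the samples. Then $z(t)=Fe^{At}O_{\rm s}^\dagger Y$, because $x(0)-O_{\rm s}^\dagger Y\in\ker O_{\rm s}\subset\mathcal U$.

Consider $b\ge3$ undamped modes

$$\ddot\xi_j=-\omega_j^2\xi_j,\qquad 0<\omega_1<\dots<\omega_b,\qquad z=\xi_1,$$

with rationally independent frequencies. No three of the eigenvalues $\pm i\omega_j$ have commensurable differences, so property (ii) of Theorem 4 involves only pairs.

**Two position sensors.** Let $y=\sum_jc_j\xi_j$ with pairwise nonparallel $c_j\in\mathbb R^2$. No output combination isolates $\xi_1$, so (4) fails and the relaxed results of [1] do not apply. Guaranteeing the hypothesis of [1, Thm. 3] requires the rate $\omega_b/\pi$, since sampling with period $\pi/\omega_b$ misses a trajectory of the fastest mode. Theorems 3 and 4 give

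$$N(T)=\frac{\omega_1}{\pi}T+O(T^\varepsilon).$$

The rate is reduced by the factor $\omega_b/\omega_1$, which can be arbitrarily large.

**Parallel mode shapes.** For arbitrary nonzero $c_j$, let $l$ be the largest index with $c_l$ parallel to $c_1$. Then $\varrho=\omega_l/\pi$ by Theorem 4. Periodic sampling, continued indefinitely, fails only at rates up to $(\omega_1+\omega_l)/2\pi$. For $l>1$, testing periodic schemes therefore underestimates the critical rate.

**Position and velocity at one point.** Let $y=(\sum_j\xi_j,\ \sum_j\dot\xi_j)^\top$. The output directions $(1,\pm i\omega_j)^\top$ are pairwise nonparallel, and none is a multiple of a real vector. Hence $\delta^*=0$ and $N(T)=O(T^\varepsilon)$. Every infinite sampling sequence of at most polynomial growth, such as $t_k=k^{100}$, determines $z$ after finitely many samples.

## VI. Conclusion

For every functionally observable continuous-time linear system, any $T\delta^*/2\pi+O(T^\varepsilon)$ samples in a window of length $T$ determine the target function. The rate $\delta^*/2\pi$ never exceeds the rates obtained from [1]. It is optimal when the oscillation frequencies are rationally independent, and for diagonalizable dynamics it is then given by an eigenvector test. For dependent frequencies, an integral formula describes the worst case up to $o(T)$.

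We have not treated discrete time or the conditioning of the reconstruction. We also do not know whether $O(T^\varepsilon)$ can be replaced by a constant. Doing so in Theorem 1 would settle Shapiro's conjecture for real zeros.
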